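# The Price of Imputing First: Tight Regret for Least-Squares Decision-Making under Missing Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Simchi-Levi (2025) handle missing covariates in contextual bandits by imputing them with a pre-trained model, optionally calibrating that model, and then fitting the reward by least squares. We determine how far any method built from such fits can go. The learner may calibrate in any way, use unlimited computation, and make exponentially many least-squares calls with arbitrary weights, targets and imputed values. For large finite classes, with the imputation class no larger than the reward class, we find the minimax regret up to a factor $\sqrt{\log(KT)}$, where $K$ is the number of actions and $T$ the horizon. It is attained by the best of three rules: trust the pre-trained model, calibrate it, or drop the incomplete rows from the reward regression. The barrier is not statistical. With two actions, a noiseless covariate and observation probability $T^{-\beta}$, least-squares learners can be forced to regret $T^{(1+\beta)/2}$, while fitting the reward and the imputation jointly gives $\widetilde O(\sqrt T)$. The lower bound is unconditional and extends to convex reward classes with arbitrary convex losses.

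## 1 Introduction

A clinic or an online platform must often act before it has all the information that determines the outcome. A laboratory value may be pending, or a customer may have left a field blank. A pre-trained model offers a cheap substitute. Its prediction is written into the empty field, and existing regression software is run on the completed table.

Hu and Simchi-Levi (2025) analyze this practice for contextual bandits. Their regret bound for the algorithm PRIMO contains a term $\sqrt{K\mathcal E}\,T$, where the *model elasticity* $\mathcal E$ is the mean squared change in reward caused by imputation. Their second algorithm, PRIMO-Cal, improves the imputation model using the rounds in which the covariate is seen. Both algorithms touch the reward class only through least squares on a completed table.

There are many plausible ways to do better. One could impute several times, use doubly robust targets, downweight suspicious rows, or alternate between the two models so that rewards also inform the imputation. Each of these is again a sequence of least-squares fits. We therefore ask:

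> *What is the smallest regret attainable under missing covariates when the reward class is accessed through least squares, and how much larger is it than the statistical limit?*

### 1.1 Our Contribution

Let the reward class have size $N$ and the imputation class have size $M\le N$. Let $\delta_0$ be the error of the pre-trained model, $\omega_0$ the covariate noise level, and $\epsilon_0$ the observation probability. Suppose $M$ exceeds a fixed polynomial in $KT$. We show that for every budget between $\log_2T$ and $M^{c}$ least-squares calls, the minimax regret per round is

$$
\omega_0+\sqrt{\frac{K\log N}{T}}+\sqrt K\,\min\left\{\omega_0+\delta_0,\ \ \omega_0+\sqrt{\frac{\log M}{\epsilon_0T}},\ \ \sqrt{\frac{\log N}{\epsilon_0T}}\right\},
$$

capped at one and up to a factor $O(\sqrt{\log(KT)})$. A learner that can enumerate the reward class pays only the first two terms. The third term is the price of working through least squares.

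The lower bound is the main contribution. It shows that neither the square root nor the factor $\sqrt K$ in $\sqrt{K\mathcal E}\,T$ can be improved by such learners, even on instances where imputation itself costs only $O(\mathcal ET)$. The matching upper bounds adapt known arguments.

### 1.2 Roadmap of the Paper

Section 3 defines the model and the class of learners. Section 4 gives the upper bounds. Section 5 states the lower bound and describes the hard instances. The proofs are in the appendices.

## 2 Related Works

Our question draws on three literatures: **learning with imputed data**, **regression-oracle bandits**, and **oracle lower bounds**.

**Learning with Imputed Data:** The model, the notion of elasticity and the calibration pipeline are due to Hu and Simchi-Levi (2025), who prove no lower bounds. Yan, Zhang and Guo (2026) give upper and lower bounds for linear bandits with pre-trained imputation. Dasarathy, Gattani and Jain (2026) treat linear bandits with missing action features. Zhou (2026) finds the leading minimax risk of regression assisted by a black-box predictor. The lower bounds in these papers are information-theoretic. Ours concerns a cost that an unrestricted learner does not pay.

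**Regression-Oracle Bandits:** Inverse gap weighting goes back to Abe and Long (1999) and Foster and Rakhlin (2020). Our upper bounds follow the induction of Simchi-Levi and Xu (2022); see Qin and Zhang (2026) for a recent general framework. The statistical lower bound $\sqrt{KT\log N/\log K}$ is due to Agarwal et al. (2012).

Two negative results on misspecification are closest to ours. Krishnamurthy, Hadad and Athey (2021) prove a $\sqrt K$ amplification bound for mixtures of policies that depend on the context only through a model's predictions. In our instances one such policy is nearly optimal, and the difficulty is to find it. Amortila, Cao and Krishnamurthy (2024) show that least squares amplifies misspecification under covariate shift, and ask about the computational cost of avoiding this. Our bound covers all adaptive sequences of fits, in a well-specified model that the learner may evaluate at every covariate value.

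**Oracle Lower Bounds:** Hiding a good hypothesis from an optimization oracle is the strategy of Hazan and Koren (2016). Hiding a signal by matching moments is standard in statistical query lower bounds (Diakonikolas, Kane and Stewart, 2017). Our sign-resampling lemma borrows from Fisher's randomization test and from the blocking argument for Rademacher sums in Montgomery-Smith (1990).

### 2.1 Notations

The symbols $\lesssim$ and $\gtrsim$ hide universal constants. Logarithms are natural unless a base is shown, and $\|\cdot\|_2$ is the $L_2(\mathbb P_x)$ norm. Throughout, $K,T\ge2$ and $\ell:=\log(2KT)$.

## 3 Problem Setup

In round $t\in[T]$, a triple $(x_t,z_t,b_t)\in\mathcal X\times[-1,1]\times\{0,1\}$ is drawn i.i.d. The learner sees the context $x_t$ and the indicator $b_t$. It sees the covariate $z_t$ only if $b_t=1$. It then chooses $a_t\in[K]$ and receives $r_t\in[0,1]$ with conditional mean $f^*(x_t,z_t,a_t)$. The benchmark always sees the covariate:

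$$
\mathrm{Reg}(T):=\mathbb E\sum_{t=1}^T\Big(\max_af^*(x_t,z_t,a)-f^*(x_t,z_t,a_t)\Big).
$$

We use the calibration assumptions of Hu and Simchi-Levi, with Lipschitz constant one and with complexity measured by cardinality.

**Assumption 3.1.** Let $2\le M\le N$, $\delta_0,\omega_0\in[0,1]$ and $\epsilon_0\in(0,1/2]$.

- **(A)** The function $g^*(x)=\mathbb E[z\mid x]$ and the pre-trained model $\tilde g$ belong to a list $\mathcal G$ of at most $M$ functions into $[-1,1]$. Moreover, $\|\tilde g-g^*\|_2\le\delta_0$ and $\mathbb E(z-g^*(x))^2\le\omega_0^2$.
- **(B)** The covariate is missing at random: $\mathbb P(b=1\mid x,z)=e^*(x)\ge\epsilon_0$.
- **(C)** The function $f^*$ belongs to a list $\mathcal F$ of at most $N$ functions into $[0,1]$, each 1-Lipschitz in $z$.

The model elasticity is

$$
\mathcal E:=\sup_{f\in\mathcal F,\,a\in[K]}\mathbb E\big(f(x,z,a)-f(x,\tilde g(x),a)\big)^2\le\omega_0^2+\delta_0^2 .
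$$

**Definition 3.2 ($Q$-call learner).** The learner is given $\mathbb P_x$, $e^*$, $\tilde g$, the entire list $\mathcal G$ and all numerical parameters. It may randomize and has unlimited computation. It accesses $\mathcal F$ through at most $Q$ adaptive calls of two kinds.

- A *fit* submits finitely many arbitrary rows $(w_i,x_i,z_i,a_i,y_i)$, with real weights and targets. It returns the index and the full description of a minimizer over $\mathcal F$ of $\sum_iw_i(f(x_i,z_i,a_i)-y_i)^2$.
- A *look-up* submits an index and returns that member of the list.

The tie-breaking rule is part of the instance. We write $\mathfrak R_Q$ for the minimax regret of $Q$-call learners under Assumption 3.1.

Since $\mathcal G$ is given explicitly, calibration is free and unrestricted.

Hu and Simchi-Levi take $\mathcal F$ to be convex, so we also consider a **convex variant**. There, $\mathcal F$ is the convex hull of the list. A fit submits any real-valued convex function of finitely many values of $f$, and returns a minimizing function.

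## 4 Algorithmic Framework

### 4.1 Three Ways to Use the Pre-Trained Model

For scores $h\in[0,1]^K$, let $\hat a$ be a maximizer and put $\mathrm{gap}_h(a)=h(\hat a)-h(a)$. Inverse gap weighting at scale $\rho$, written $\mathrm{IGW}_\rho(h)$, plays each $a\ne\hat a$ with probability $1/\big(K(1+\mathrm{gap}_h(a)/\rho)\big)$, and plays $\hat a$ otherwise.

> **Algorithm 1** (modes Trust, Calibrate and Discard).
> Set $f_1\equiv1/2$ and $g_1=\tilde g$. In epoch $s=1,2,\dots$, of length $2^s$:
>
> 1. In each round, set $\tilde z_t=z_t$ if $b_t=1$ and $\tilde z_t=g_s(x_t)$ otherwise. Play $\mathrm{IGW}_{\rho_s}(f_s(x_t,\tilde z_t,\cdot))$.
> 2. Fit $f_{s+1}$ by least squares on this epoch's rows $(x_t,\tilde z_t,a_t,r_t)$. In mode Discard, use only the rows with $b_t=1$.
> 3. In mode Trust, keep $g_{s+1}=\tilde g$. In the other modes, fit $g_{s+1}\in\mathcal G$ by least squares on this epoch's observed pairs $(x_t,z_t)$.

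The scales $\rho_s$ are specified in Appendix B. Up to tuning, Trust is PRIMO, and Calibrate is a simplified PRIMO-Cal without propensity weights.

### 4.2 Statistical Guarantee of Algorithm 1

Define

$$
\Psi(\kappa,\kappa'):=\min\left\{1,\ \omega_0+\sqrt{\frac{K\kappa}{T}}+\sqrt K\min\Big\{\omega_0+\delta_0,\ \omega_0+\sqrt{\tfrac{\kappa'}{\epsilon_0T}},\ \sqrt{\tfrac{\kappa}{\epsilon_0T}}\Big\}\right\}.
$$

**Theorem 4.1.** Under Assumption 3.1, Algorithm 1 makes at most $\log_2T$ fits over $\mathcal F$. In the best of its three modes, which is determined by the known parameters,

$$
\mathrm{Reg}(T)\lesssim T\,\Psi(\log N,\log M).
$$

The three entries of the inner minimum belong to Trust, Calibrate and Discard. The first two use every row and pay for the imputation error, amplified by $\sqrt K$. The third avoids this amplification but learns from only $\epsilon_0T$ rows.

Stronger access to $\mathcal F$ removes the dependence on $\delta_0$ and $\epsilon_0$.

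**Proposition 4.2.** Under Assumption 3.1:

1. A learner that knows the list $\mathcal F$ can achieve $\mathrm{Reg}(T)\le2\omega_0T+\sqrt{2KT\log(NM)}$.
2. With $\log_2T$ least-squares fits that minimize jointly over $(f,g)\in\mathcal F\times\mathcal G$, one can achieve $\mathrm{Reg}(T)\lesssim\sqrt K\omega_0T+\sqrt{KT\log(NM)}$.

A joint fit can be carried out with $M$ ordinary fits. The next section shows that $M^{\Omega(1)}$ ordinary calls are needed to obtain its benefit.

## 5 Lower Bounds for Least-Squares Decision-Making

### 5.1 The Minimax Regret

**Theorem 5.1.** There are universal constants $c,C>0$ such that, if $(2KT)^C\le M\le N$ and $\log_2T\le Q\le M^c$, then

$$
T\,\Psi\Big(\frac{\log N}{\ell},\frac{\log M}{\ell}\Big)\ \lesssim\ \mathfrak R_Q\ \lesssim\ T\,\Psi(\log N,\log M).
$$

The lower bound holds with covariates missing completely at random. It also holds in the convex variant.

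The two sides differ by at most a factor $O(\sqrt\ell)$. Thus no calibration method and no reweighting scheme improves on the three modes by more than this factor in the worst case. In particular, when $M=N$, Discard is as good as Calibrate. Adding calibrated imputations to the reward regression then brings no worst-case gain.

**Example 5.2 (A polynomial gap with two actions).** Fix $\beta\in(0,1]$ and take

$$
K=2,\qquad\omega_0=0,\qquad\epsilon_0=T^{-\beta},\qquad\delta_0=(\epsilon_0T)^{-1/2},\qquad M=N=\lceil e^{\log^2T}\rceil .
$$

For every polynomial budget $Q\ge\log_2T$ and all large $T$, Theorem 5.1 gives $\mathfrak R_Q=\Theta(T^{(1+\beta)/2})$. Joint fitting has regret $O(\sqrt T\log T)$.

### 5.2 The Hard Instances

Let $\mathbb P_x$ be uniform on a set $\mathcal X$ of size $100T^2$. Fix $\alpha\le1/(2K)$ and define $\Delta\in(0,1/4]$ by

$$
(1-\alpha)\frac{\Delta^2}{K}=\frac{\alpha}{16}. \tag{1}
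$$

A hidden function $\tau:\mathcal X\to\{0,1\}$ marks the *exceptional* contexts. Let $\mu$ be the law under which its values are i.i.d. $\mathrm{Bernoulli}(\alpha)$.

Given $\tau$, draw a table $u(x,a)=m(x,a)\sigma(x,a)$. All magnitudes $m$ and signs $\sigma$ are independent, the signs are fair, and

$$
m(x,a)=\tfrac14\ \text{ if }\tau(x)=1,\qquad m(x,a)\sim\Delta\cdot\mathrm{Bernoulli}(1/K)\ \text{ if }\tau(x)=0 .
$$

Let $\nu$ be the law of $u$ when $\tau\sim\mu$. Each table defines a reward function

$$
f_u(x,z,a)=\tfrac12+(1-2|z|)\,u(x,a),
$$

which takes values in $[1/4,3/4]$ and is 1-Lipschitz in $z$.

The list $\mathcal F$ consists of $f^*=f_u$ and $N-1$ decoys of the same form. Rewards are Bernoulli, $\tilde g\equiv0$, and the indicators $b_t$ are independent $\mathrm{Bernoulli}(\epsilon_0)$ variables. There are three versions of the covariate.

| Version | Covariate | $g^*$ | Isolates the cost of |
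|---|---|---|---|
| I | $z=\tau(x)$ | $\tau$ | pre-training error |
| II | $z=\pm\tau(x)$, with a fresh fair sign | $0$ | covariate noise |
| III | $z=0$ | $0$ | reward learning |

Put $\epsilon=\epsilon_0$ in versions I and II, and $\epsilon=1$ in version III.

**Theorem 5.3.** There are universal constants $c,C>0$ with the following property. Suppose $N\ge(2KT)^C$, $Q\le N^c$, and

$$
\frac1{2KT}\le\alpha\le\frac1{2K},\qquad\epsilon T\alpha\,\ell\le c\log N .
$$

In each version, for every $Q$-call learner there is an instance with $|\mathcal F|,|\mathcal G|\le N$ and $\|\tau\|_2^2\le100\alpha$ on which

$$
\mathrm{Reg}(T)\ge\tfrac1{80}\sqrt{K\alpha}\;T .
$$

In versions II and III one can take $\mathcal G=\{0\}$. The same bound holds in the convex variant, for the hull of this list.

These instances have elasticity $\mathcal E\le\|\tau\|_2^2/4\le25\alpha$, so the regret is $\Omega(\sqrt{K\mathcal E}\,T)$. Imputation itself is much cheaper. The plug-in policy $\arg\max_af^*(x,\tilde g(x),a)$ is optimal whenever $z=0$. In versions I and II, where $\mathcal E=\|\tau\|_2^2/4$, it loses at most $2\mathcal E$ per round.

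**Remark 5.4.** The calibrated bound of Hu and Simchi-Levi displays its noise term $\omega_0T$ without a factor $\sqrt K$. That factor is needed. Take convex version II with $K$ fixed, $\alpha=1/(100K)$, $\omega_0=K^{-1/2}$, $\epsilon_0=T^{-1/4}$ and $N=\lceil\exp(T^{4/5})\rceil$. The pre-trained model is exact. The critical radius of the hull at sample size $T$ is $O((\log N/T)^{1/4})=o(1)$, and $\sqrt T/\epsilon_0=o(T)$. Yet for large $T$ the regret is at least $\sqrt K\omega_0T/800$.

### 5.3 Why the Fits Miss the True Model

Consider version I and a round in which the covariate is missing. On an ordinary context, the reward is positively correlated with $u(x,a)$. On an exceptional context, the correlation is negative and stronger. Equation (1) makes the two contributions cancel. Imputing another value of $z$ only multiplies $u(x,a)$ by a known number, so the cancellation persists.

Cancellation in expectation is not enough. The learner may choose very uneven weights, and it sees $\tau$ on some rounds. The following lemma handles both difficulties. It says that redrawing the signs of the true table has a reasonable chance of producing a table that fits at least as well.

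**Lemma 5.5 (Sign resampling).** Let $k\ge1$ be an integer and $0<\alpha\le1/4$. Let $(\tau_i,m_i,\sigma_i)\in\{0,1\}\times[0,\frac14]\times\{\pm1\}$, $i\in[t]$, be independent triples. Assume $|\mathbb E[\sigma_i\mid\tau_i,m_i]|\le2m_i$, and $m_i=\frac14$ whenever $\tau_i=1$. Suppose a fixed set $\Lambda\subseteq[t]$ satisfies:

- **(a)** $\sum_{i\in\Lambda}\mathbb Em_i^2\le k$;
- **(b)** for $i\notin\Lambda$, $\ \mathbb P(\tau_i=1)=\alpha$, $\ \mathbb Em_i^2=\alpha/8$ and $\mathbb E[m_i\sigma_i]=0$.

Let $\sigma_i'$ be fresh fair signs. For every $\theta\in\mathbb R^t$, with probability at least $1-5e^{-k/7000}$ over the triples,

$$
\mathbb P_{\sigma'}\Big(\sum_i\theta_im_i\sigma_i'\ \ge\ \sum_i\theta_im_i\sigma_i\Big)\ge e^{-13k}.
$$

We take $k$ to be a small multiple of $\log N$. With high probability, some decoy then answers a given fit at least as well as $f^*$. The oracle may return that decoy, which reveals nothing about fresh contexts.

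## 6 Discussion and Future Directions

For learners built from least-squares fits, trusting, calibrating and discarding exhaust the worst-case possibilities up to a square-root logarithmic factor. A larger improvement requires a different primitive, such as a joint fit, or additional structure in the reward class.

The result has limits. It is a black-box bound, so it does not exclude fast methods for particular explicit classes. The matching upper bound is proved for finite classes with $M\le N$. For convex hulls we prove only the lower bound. We have not optimized the exponent $c$, and the factor $\sqrt\ell$ remains open. It would also be useful to identify conditions on $(\mathcal F,\mathcal G)$ under which alternating fits recover the rate of a joint fit.

## Appendix A. Useful Mathematical Tools

The lemmas in this appendix are standard. We include their short proofs.

**Lemma A.1 (Least squares).** Let $(X_i,Y_i,B_i)_{i\le n}$ be i.i.d. with $|Y|\le1$, $B\in\{0,1\}$ and $\mathbb E[Y\mid X,B]=h^*(X)$. Let $\hat h$ minimize $\sum_iB_i(h(X_i)-Y_i)^2$ over a finite class $\mathcal C$ of functions bounded by one. With $d(h)=\mathbb E[B(h-h^*)^2]$,

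$$
\mathbb E\,d(\hat h)\le2\min_{h\in\mathcal C}d(h)+\frac{64\log|\mathcal C|}{n}.
$$

*Proof.* The variable $Z_h=B[(h-Y)^2-(h^*-Y)^2]$ has mean $d(h)$, second moment at most $16d(h)$, and $|Z_h|\le4$. Since $e^{-v}\le1-v+v^2$ for $|v|\le1$, we get $\mathbb Ee^{-Z_h/32}\le e^{-d(h)/64}$. Let $\bar Z_h$ be the sample mean. Jensen's inequality and a sum over $\mathcal C$ give $\mathbb E\max_h(d(h)/2-\bar Z_h)\le32\log|\mathcal C|/n$. Finally, $\mathbb E\bar Z_{\hat h}\le\min_hd(h)$. ∎

**Lemma A.2 (Rademacher lower tail).** Let $k\ge1$ be an integer and suppose $V^2=\sum_iv_i^2\ge2k\max_iv_i^2>0$. For fair signs,

$$
\mathbb P\Big(\sum_iv_i\sigma_i\ge\sqrt{k/8}\;V\Big)\ge\tfrac12\big(\tfrac3{32}\big)^k .
$$

*Proof.* Greedily form $k$ disjoint blocks, each of squared norm in $[V^2/(2k),V^2/k]$. Each block sum $S$ is symmetric and satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. By the Paley–Zygmund inequality, $S\ge\frac12V/\sqrt{2k}$ with probability at least $3/32$. The sum of the leftover terms is nonnegative with probability at least $1/2$. These events are independent. ∎

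**Lemma A.3 (Representative lists).** Let $P$ be a distribution and $\Phi$ a family of at most $\exp(N^{1/4})$ functions into $[0,1]$. If $N$ exceeds a universal constant, there is a list of $N-1$ points on which the average of every $\phi\in\Phi$ is within $N^{-1/3}$ of $\mathbb E_P\phi$.

*Proof.* By Hoeffding's inequality, an i.i.d. list fails with probability at most $2\exp(N^{1/4}-2(N-1)N^{-2/3})<1$. ∎

## Appendix B. Proofs in Section 4

Let $w=(x,z,b)$ be a fresh draw, independent of the run. A *policy* $\pi(a\mid w)$ may depend on all of $w$ and on the run. Expectations below are over both. Put $h^*(w,a)=f^*(x,z,a)$. Given random scores $h_s(w,a)\in[0,1]$, define

$$
R(\pi)=\mathbb E\sum_a\pi(a\mid w)\,\mathrm{gap}_{h^*(w,\cdot)}(a),\qquad R_s(\pi)=\mathbb E\sum_a\pi(a\mid w)\,\mathrm{gap}_{h_s(w,\cdot)}(a).
$$

The next lemma is the induction of Simchi-Levi and Xu (2022), stated in expectation.

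**Lemma B.1.** Let $\rho_s>0$ be deterministic and nonincreasing, with $\rho_1\ge1$. Let $p_s=\mathrm{IGW}_{\rho_s}(h_s)$. Suppose that for all $s$,

$$
\mathrm{err}_s:=\mathbb E\sum_ap_s(a\mid w)(h_{s+1}-h^*)^2(w,a)\le\frac{\rho_{s+1}^2}{256K}.
$$

Then $R(\pi)\le2R_s(\pi)+\rho_s$ and $R_s(\pi)\le2R(\pi)+\rho_s$ for all $s$ and $\pi$. In particular, $R(p_s)\le3\rho_s$.

*Proof.* The case $s=1$ is trivial. Assume the claim for $s$ and write $\rho=\rho_{s+1}$. For every action, $1/p_s(a\mid w)\le K(1+\mathrm{gap}_{h_s}(a)/\rho_s)$. The Cauchy–Schwarz inequality and the induction hypothesis give

$$
D(\pi):=\mathbb E\sum_a\pi(a\mid w)\,|h_{s+1}-h^*|\le\frac{\rho}{16}\sqrt{1+\frac{R_s(\pi)}{\rho_s}}\le\frac{\rho+R(\pi)}8 .
$$

Let $\pi^*$ and $\hat\pi$ be greedy for $h^*$ and $h_{s+1}$. From $R(\pi)\le R_{s+1}(\pi)+D(\pi)+D(\pi^*)$ we obtain $R(\pi)\le\frac87R_{s+1}(\pi)+\frac27\rho$. In particular, $R(\hat\pi)\le\frac27\rho$. Hence

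$$
R_{s+1}(\pi)\le R(\pi)+D(\pi)+D(\hat\pi)\le2R(\pi)+\rho .
$$

The last claim follows from $R_s(p_s)\le\rho_s$. ∎

**Proof of Theorem 4.1.** Set $v_s^2=\omega_0^2+\delta_0^2$ in mode Trust, and $v_s^2=\omega_0^2+128\log M/(\epsilon_02^s)$ in the other modes. Then

$$
\mathbb E(z-g_s(x))^2\le\omega_0^2+\mathbb E\|g_s-g^*\|_2^2\le v_s^2 .
$$

For a fitted $g_s$, this follows from Lemma A.1 with $B=b$, together with condition (B). Also, $v_{s+1}^2\le v_s^2\le2v_{s+1}^2$.

*Trust and Calibrate.* Let $h_s(w,a)=f_s(x,bz+(1-b)g_s(x),a)$. Given the past, the rows of epoch $s$ are i.i.d. Apply Lemma A.1 with comparator $f^*(x,bz+(1-b)g_s(x),a)$. Then use the Lipschitz property to replace $g_s$ by $g_{s+1}$. This gives

$$
\mathrm{err}_s\le2\Big(2v_s^2+\frac{64\log N}{2^s}\Big)+2\,\mathbb E\|g_s-g_{s+1}\|_2^2\le256\Big(v_{s+1}^2+\frac{\log N}{2^{s+1}}\Big).
$$

Lemma B.1 applies with $\rho_s=256\sqrt{K(v_s^2+2^{-s}\log N)}$. Each round of epoch $s$ has expected regret at most $3\rho_s$.

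*Discard.* Let $h_s(w,a)=f_s(x,z,a)$, evaluated at the true covariate. On complete rows the algorithm plays $p_s$. Lemma A.1 and condition (B) therefore give $\mathrm{err}_s\le64\log N/(\epsilon_02^s)$. Lemma B.1 applies with $\rho_s=256\sqrt{K\log N/(\epsilon_02^s)}$.

Let $\pi_s$ be the policy actually played. Its scores differ from $h_s$ by at most $|z-g_s(x)|$, so $R_s(\pi_s)\le\rho_s+2v_s$. Since $M\le N$,

$$
R(\pi_s)\le3\rho_s+4v_s\lesssim\rho_s+\omega_0 .
$$

In each mode, multiply by $2^s$ and sum over the epochs, all of which satisfy $2^s\le2T$. The bound $\mathrm{Reg}(T)\le T$ supplies the cap in $\Psi$. ∎

**Proof of Proposition 4.2.** Exp4 has expected regret at most $\sqrt{2KT\log L}$ against any fixed list of $L$ policies (Auer et al., 2002; Lattimore and Szepesvári, 2020, Theorem 18.1). Apply it to the $NM$ policies $\arg\max_af(x,g(x),a)$. The policy of $(f^*,g^*)$ loses at most $2\omega_0$ per round. This proves the first claim.

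For the second claim, let $h_{s+1}$ be the least-squares fit, on epoch $s$, over the functions $f(x,bz+(1-b)g(x),a)$. Lemma A.1 gives $\mathrm{err}_s\le2\omega_0^2+64\log(NM)/2^s$. Play $p_s$, apply Lemma B.1 with $\rho_s=256\sqrt{K(\omega_0^2+2^{-s}\log(NM))}$, and sum over epochs. ∎

## Appendix C. Proofs in Section 5

### C.1 Proof of Lemma 5.5

Let $A$ consist of the $\lceil k/\alpha\rceil$ indices outside $\Lambda$ with the largest $|\theta_i|$, or of all indices outside $\Lambda$ if there are fewer. Thus $\alpha|A|\le2k$. Partition $[t]$ into

$$
J=\{i\in A:\tau_i=1\},\qquad I=(\Lambda\cup A)\setminus J,\qquad B=[t]\setminus(\Lambda\cup A).
$$

Let $\lambda=\max_{i\in B}|\theta_i|$, with $\lambda=0$ if $B$ is empty. If $\lambda>0$, then $\alpha|A|\ge k$ and $|\theta_i|\ge\lambda$ on $A$.

For a set $E$, write $S_E=\sum_{i\in E}\theta_im_i\sigma_i$. Define $S_E'$ in the same way with the fresh signs.

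**The set $I$.** Condition on all $\tau_i$ and $m_i$, and put $p=\mathbb P_{\sigma'}(S_I'\ge S_I)$. If the original signs were fair, then $p\le\gamma$ would have probability at most $\gamma$, for every $\gamma$. The likelihood ratio of the true signs on $I$ to fair signs has second moment at most $\prod_{i\in I}(1+4m_i^2)$ under the fair law. By the Cauchy–Schwarz and Jensen inequalities,

$$
\mathbb P(p\le e^{-7k})\le\Big(e^{-7k}\prod_{i\in\Lambda\cup A}(1+4\mathbb Em_i^2)\Big)^{1/2}\le\big(e^{-7k}e^{4k+k}\big)^{1/2}=e^{-k}.
$$

**The set $J$.** By Chernoff's bound, $|J|\le4k$ except with probability $e^{-2k/3}$.

Suppose $\lambda>0$. Each $i\in A$ independently satisfies both $\tau_i=1$ and $\theta_i\sigma_i<0$ with probability at least $\alpha/4$. Hence at least $k/8$ indices do so, except with probability $e^{-k/32}$.

With probability at least $2^{-4k}$, the fresh signs satisfy $\theta_i\sigma_i'\ge0$ throughout $J$. Each corrected sign gains at least $\lambda/2$, so

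$$
S_J'-S_J\ge k\lambda/16. \tag{2}
$$

If $\lambda=0$, the same fresh signs give (2) trivially.

**The set $B$.** Let $V^2=\sum_{i\in B}\theta_i^2\,\mathbb Em_i^2$ and $W=\sqrt k\,V+k\lambda$. The terms of $S_B$ are independent, centered and bounded by $\lambda$. Since $V^2\le W^2/k$ and $\lambda W\le W^2/k$, Bernstein's inequality gives

$$
S_B\le W/48
$$

except with probability $\exp(-k/(3\cdot48^2))\le e^{-k/7000}$. There are two cases.

- Suppose $V^2\le4k\lambda^2$. Then $W\le3k\lambda$, so the gain in (2) is at least $W/48\ge S_B$. Also, $S_B'\ge0$ with probability at least $1/2$.
- Suppose $V^2>4k\lambda^2$. Then $W\le\frac32\sqrt k\,V$. The sum $\sum_{i\in B}\theta_i^2m_i^2$ has independent terms in $[0,\lambda^2]$. By Chernoff's bound, it is at least $V^2/2\ge2k\lambda^2$ except with probability $e^{-k/2}$. Lemma A.2 then gives $S_B'\ge\sqrt k\,V/4\ge W/6\ge S_B$ with probability at least $\frac12(3/32)^k$.

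We have excluded at most five events, each of probability at most $e^{-k/7000}$. The fresh signs on $I$, $J$ and $B$ are independent. Outside the excluded events, therefore,

$$
\mathbb P_{\sigma'}\big(S'_{[t]}\ge S_{[t]}\big)\ge e^{-7k}\cdot2^{-4k}\cdot\tfrac12\big(\tfrac3{32}\big)^k\ge e^{-13k}.\qquad∎
$$

### C.2 Proof of Theorem 5.3

Fix a version. Take $c=10^{-7}$ and $C\ge1/c$ sufficiently large. Put $d=K|\mathcal X|$ and $k=\lfloor(\log N)/50\rfloor$.

Call round $i$ *exposed* if $b_i=1$ in versions I and II. In version III every round is exposed. Let $\Lambda$ be the set of exposed rounds, and call $(\tau(x_i))_{i\in\Lambda}$ the *labels*.

Write $y_i=2r_i-1$ and $\chi_i=1-2|z_i|$. Thus $\chi_i=1-2\tau(x_i)$ in versions I and II, and $\chi_i=1$ in version III.

**Step 1: the decoys.** All tables lie in $\mathcal U=\{0,\pm\Delta,\pm\frac14\}^d$. Let $\mathcal H$ be the family of sets

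$$
H=\Big\{u\in\mathcal U:\sum_{j=1}^d(\theta_ju_j+\vartheta_ju_j^2)>\gamma\Big\},\qquad\theta,\vartheta\in\mathbb R^d,\ \gamma\in\mathbb R .
$$

These are traces of half-spaces in $\mathbb R^{2d}$. Sauer's lemma gives $|\mathcal H|\le(5^d+1)^{2d+1}\le e^{6d^2}$. For large $C$ we have $8d^2\le N^{1/4}$. Lemma A.3 therefore provides $N-1$ decoy tables such that

$$
H\in\mathcal H\text{ contains no decoy}\quad\Longrightarrow\quad\nu(H)\le N^{-1/3}. \tag{3}
$$

**Step 2: the imputation class.** A *record* consists of distinct contexts $x_1,\dots,x_T$, a set $\Lambda$ with its labels, and pairs $(a_i,y_i)_{i\le t}$ for some $0\le t\le T$. There are at most $(9d)^T\le e^{d^2}$ records.

For a record and a function $\tau$, let $P_\tau$ be the following law of a table. The magnitudes are drawn as in Section 5.2. Given the magnitudes, the signs are independent. They are fair, except that

$$
\mathbb E[\sigma(x_i,a_i)\mid m]=2y_i\chi_i\,m(x_i,a_i),\qquad i\le t. \tag{4}
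$$

Apply Lemma A.3 to $\mu$. The test functions are $\mathbf 1\{\|\tau\|_2^2>100\alpha\}$ and, for each record and each $H\in\mathcal H$,

$$
\tau\mapsto\mathbf 1\{\tau\text{ agrees with the labels}\}\,P_\tau(H). \tag{5}
$$

There are at most $e^{8d^2}$ of them. Call the resulting list $\Gamma$. Set $\mathcal G=\Gamma\cup\{0\}$ in version I and $\mathcal G=\{0\}$ otherwise.

The decoys and $\Gamma$ are now fixed. Draw $\tau$ uniformly from $\Gamma$, and draw $u$ given $\tau$ as in Section 5.2. Form $\mathcal F$ by listing $f_u$ and the decoy functions in uniformly random order.

**Step 3: a simulated run.** Consider an oracle that answers each fit with a minimizer over the decoys alone. In the convex variant it uses their convex hull. It chooses the minimizer by a fixed rule that ignores $u$ and the random order. If a look-up names the index of $f_u$, it returns the constant $1/2$. We run the learner with this oracle, keeping the limit of $Q$ calls.

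Each fit determines a set $H\in\mathcal H$ that contains no decoy and has the following property: if $u\notin H$, the simulated answer is also a minimizer over $\mathcal F$.

- For least squares, the objective at $f_v$ is a sum of quadratics in single entries of the table $v$. Let $H$ be the set of tables whose objective is strictly smaller than that of every decoy.
- In the convex variant, the objective is a finite convex function of $v$, because $f_v$ is affine in $v$. At the returned point $\hat v$, it has a subgradient $-\theta$ with $\langle\theta,v-\hat v\rangle\le0$ for every decoy $v$. Let $H=\{v\in\mathcal U:\langle\theta,v-\hat v\rangle>0\}$. If $u\notin H$, the same subgradient certifies optimality over the larger hull.

A *hit* is a fit with $u\in H$, or a look-up that names the index of $f_u$. Let the true oracle break ties in favor of the simulated answer. The true and simulated runs then coincide unless the simulated run has a hit. All probabilities below refer to the simulated run.

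**Step 4: a fit rarely hits.** Define

$$
Y=\sum_{i\in\Lambda}\big(\tau(x_i)\log(1/\alpha)+2\alpha\big).
$$

Call the run *regular* if its $T$ contexts are distinct and $Y\le k$.

Condition on the learner's random seed, the order of $\mathcal F$, all contexts and indicators, the covariate signs of version II, all labels, and $y_1,\dots,y_t$. These determine whether the run is regular. They also determine $a_1,\dots,a_t$ and every call made before the next reward. Assume that the run is regular.

The likelihood of the rewards is

$$
\prod_{i\le t}\tfrac12\big(1+2y_i\chi_i\,m(x_i,a_i)\,\sigma(x_i,a_i)\big).
$$

Because the contexts are distinct, its average over the signs is $2^{-t}$ for every $\tau$ and $m$. Hence the conditional law of $(\tau,u)$ is as follows. The function $\tau$ is uniform on the entries of $\Gamma$ that agree with the labels, and $u\sim P_\tau$. Call this law $P^\Gamma$. Let $P^\mu$ be the same law with $\tau$ drawn from $\mu$ conditioned on the labels.

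The labels have $\mu$-probability $p_0\ge e^{-Y}\ge e^{-k}\ge2N^{-1/3}$. Fix a fit and its set $H$. The approximation of (5), for $H$ and for $\mathcal U\in\mathcal H$, gives

$$
P^\Gamma(u\in H)\le\frac{p_0P^\mu(u\in H)+N^{-1/3}}{p_0-N^{-1/3}}\le2P^\mu(u\in H)+2e^kN^{-1/3}. \tag{6}
$$

Under $P^\mu$, the triples $(\tau_i,m_i,\sigma_i)=(\tau(x_i),m(x_i,a_i),\sigma(x_i,a_i))$, $i\le t$, are independent. We check the conditions of Lemma 5.5 with the set $\Lambda\cap[t]$.

- The bound on the sign bias is (4).
- On an exposed round, $\mathbb Em_i^2=1/16$ if the label is one, and $\mathbb Em_i^2=\Delta^2/K\le2\alpha$ otherwise. The sum is at most $Y\le k$, which gives (a).
- Unexposed rounds occur only in versions I and II. On them $\mathbb P(\tau_i=1)=\alpha$, and (1) gives $\mathbb Em_i^2=\alpha/8$. Equations (1) and (4) give the rest of (b):

$$
\mathbb E[m_i\sigma_i]=2y_i\,\mathbb E[(1-2\tau_i)m_i^2]=2y_i\Big((1-\alpha)\frac{\Delta^2}K-\frac\alpha{16}\Big)=0 .
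$$

Let $u'$ be obtained from $u$ by replacing these $t$ signs with fresh fair ones. The squared entries do not change. Thus $u\in H$ and $\langle\theta,u'\rangle\ge\langle\theta,u\rangle$ together imply $u'\in H$. Moreover, $u'$ has the law of a table from Section 5.2 conditioned on the labels. Lemma 5.5 and (3) yield

$$
e^{-13k}\big(P^\mu(u\in H)-5e^{-k/7000}\big)\le P^\mu(u'\in H)\le\frac{\nu(H)}{p_0}\le e^kN^{-1/3}.
$$

Combining this with (6),

$$
P^\Gamma(u\in H)\le10e^{-k/7000}+4e^{14k}N^{-1/3}\le15N^{-1/350000}. \tag{7}
$$

The event that the $q$-th call is a fit made after exactly $t$ rewards is determined by the variables on which we conditioned. Summing over $t$, the probability that the run is regular and its $q$-th call is a fit that hits is at most the right side of (7).

**Step 5: the bad event.** Let $\mathcal B$ be the event that $\|\tau\|_2^2>100\alpha$, or the run is not regular, or there is a hit. We bound its parts.

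- By Markov's inequality and the choice of $\Gamma$, $\mathbb P(\|\tau\|_2^2>100\alpha)\le1/100+N^{-1/3}$.
- Two contexts coincide with probability at most $1/200$.
- Given $\tau$ with $\|\tau\|_2^2\le100\alpha$, we have $\mathbb EY\le102\,\epsilon T\alpha\ell\le102\,c\log N$. Here we used $\log(1/\alpha)\le\ell$. Hence $Y>k$ has conditional probability at most $1/100$.
- A regular run with a fit that hits has probability at most $15QN^{-1/350000}$.
- Until a look-up hits, each call reveals the position of at most one decoy. The index of $f_u$ remains uniform among the other positions. So some look-up hits with probability at most $Q/(N-Q)$.

Since $Q\le N^c$, we obtain $\mathbb P(\mathcal B)\le0.04$ for large $C$.

**Step 6: the regret.** The context $x_t$ is new with probability at least $0.99$. Given $\tau$, the simulated action $a_t$ depends on $u$ only through earlier rewards. Hence, at a new context, the row $u(x_t,\cdot)$ retains its law from Section 5.2 given $\tau$ and $a_t$.

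The chosen action therefore has mean reward at most $1/2$ with probability at least $1/2$. Independently, each other action has mean reward at least $1/2+\Delta$ with probability at least $1/(2K)$. The regret in round $t$ is thus at least $\Delta$ with probability at least

$$
0.99\cdot\tfrac12\Big(1-\big(1-\tfrac1{2K}\big)^{K-1}\Big)\ge0.99\cdot\tfrac12\big(1-e^{-1/4}\big)>0.09 .
$$

Outside $\mathcal B$, the instance satisfies $\|\tau\|_2^2\le100\alpha$ and the two runs agree. The regret in each round is nonnegative. Averaging over the random instance, some instance with $\|\tau\|_2^2\le100\alpha$ has true regret at least $0.05\,\Delta T$. By (1), $\Delta\ge\sqrt{K\alpha}/4$, which completes the proof. ∎

### C.3 Proof of Theorem 5.1

The upper bound is Theorem 4.1. For the lower bound, let $\kappa=\log N/\ell$ and $\kappa'=\log M/\ell$. Set

$$
\alpha_{\rm I}=\min\Big\{\frac1{2K},\frac{\delta_0^2}{100},\frac{c\kappa'}{\epsilon_0T}\Big\},\qquad
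\alpha_{\rm II}=\min\Big\{\frac1{2K},\frac{\omega_0^2}{100},\frac{c\kappa}{\epsilon_0T}\Big\},\qquad
\alpha_{\rm III}=\min\Big\{\frac1{2K},\frac{c\kappa}{T}\Big\}.
$$

Since $c\kappa\ge1$, the largest of these is at least $1/(2KT)$. Apply Theorem 5.3 to the corresponding version, with $M$ in place of $N$ in version I.

The resulting instance satisfies Assumption 3.1. Version I has no covariate noise and $\|\tilde g-g^*\|_2\le\delta_0$. Version II has $\tilde g=g^*$ and noise level at most $\omega_0$. Version III has neither error. Hence

$$
\mathfrak R_Q\gtrsim T\sqrt{K\max\{\alpha_{\rm I},\alpha_{\rm II},\alpha_{\rm III}\}}. \tag{8}
$$

Next, take a single context, $e^*\equiv\epsilon_0$, $\tilde g=0$, and $z=\pm\omega_0$ with a fair sign. Let action 1 have mean reward $(1+z)/2$, and let every other action have mean reward $(1-z)/2$. Each round with a missing covariate costs $\omega_0/2$ in expectation. Since $\epsilon_0\le1/2$,

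$$
\mathfrak R_Q\ge\omega_0T/4. \tag{9}
$$

Finally,

$$
\min\Big\{\omega_0+\delta_0,\ \omega_0+\sqrt{\tfrac{\kappa'}{\epsilon_0T}},\ \sqrt{\tfrac{\kappa}{\epsilon_0T}}\Big\}\le\min\Big\{\delta_0,\sqrt{\tfrac{\kappa'}{\epsilon_0T}}\Big\}+\min\Big\{\omega_0,\sqrt{\tfrac{\kappa}{\epsilon_0T}}\Big\}.
$$

Together with (8) and (9), this gives $\mathfrak R_Q\gtrsim T\,\Psi(\kappa,\kappa')$. Both (8) and (9) hold in the convex variant. ∎
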